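\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4}

\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\thmref}[1]{Theorem \ref{thm:#1}}
\newcommand{\lemref}[1]{Lemma \ref{lem:#1}}
\newcommand{\secref}[1]{Section \ref{sec:#1}}

\begin{document}

\title{Exact List-Size Thresholds and Query Bounds for the Clifford Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Low showed that a small enough ball around an $n$-qubit unitary contains at most one gate from level $k$ of the Clifford hierarchy. For every fixed $k\ge2$, we determine how the maximum number of such gates grows with $n$ at every fixed radius $\delta<1$, measured by $1-|\tr U^\dagger V|/2^n$. The number is bounded for $\delta<1-\cos(\pi/2^k)$, is $2^{\Theta(n)}$ from there until $\delta$ reaches $2^{2-k}$, and is $2^{\Theta(n^j)}$ for $2^{j-k}\le\delta<2^{j+1-k}$, where $2\le j<k$. Identifying an unknown gate in a known ball, given access to the gate and its inverse, takes $O(1)$ queries in the first two ranges and $\Theta(n^{j-1})$ in the others, for the worst centre. As an application, we remove the closeness promise from Low's approximate learning theorem: $O(n^{k-1})$ queries to an arbitrary unitary and its inverse give its fidelity with every gate of level $k$ to any fixed accuracy, and this is optimal. Only queries are counted, not running time.
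\end{abstract}

\maketitle

\section{Introduction}

The cost of identifying a quantum operation depends on what is known about it beforehand. With no information the cost is exponential in the number of qubits $n$. Low \cite{Low} showed that it drops to $O(n^{k-1})$ queries, for fixed $k$, if the operation lies in level $\cC_k$ of the Gottesman-Chuang (or Clifford) hierarchy \cite{GC} and its inverse is available. He also treated unitaries that are only near the hierarchy. A unitary within distance $2^{-(k-1/2)}$ of $\cC_k$ has a unique gate of $\cC_k$ that close to it, and this gate can be found with $O(n^{k-1}\log n)$ queries.

We ask how far the radius in these results can be increased. Uniqueness must fail at some point, so the first question is how many gates of $\cC_k$ a larger ball can hold. In coding theory this number is called the list size. The second question is how hard those gates are to tell apart. It arises when a device was built to perform a known unitary $U$ and in fact performs some nearby gate of $\cC_k$.

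We answer both questions for fixed $k\ge2$ and fixed radius, as $n$ grows. Take the ball of radius $\delta$ about $U$ to be the set of $V\in\cC_k$ with $|\tr U^\dagger V|/2^n\ge1-\delta$. For the worst centre $U$ the answers are as follows (Theorems \ref{thm:Profile} and \ref{thm:Small}).
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Radius & Gates in the ball & Queries to $V$ and $V^\dagger$\\
\hline
$0\le\delta<1-\cos(\pi/2^{k+1})$ & $1$ & $0$\\
$1-\cos(\pi/2^{k+1})\le\delta<1-\cos(\pi/2^{k})$ & $\Theta(1)$ & $\Theta(1)$\\
$1-\cos(\pi/2^{k})\le\delta<2^{2-k}$ & $2^{\Theta(n)}$ & $\Theta(1)$\\
$2^{j-k}\le\delta<2^{j+1-k}$, \ $2\le j\le k-1$ & $2^{\Theta(n^j)}$ & $\Theta(n^{j-1})$\\
\hline
\end{tabular}
\end{center}
Explicit examples attain every threshold. We also find how fast a bounded list grows as it nears its limit: at angle $(1-\eta)\pi/2^k$ the largest list has $\Theta_k(1/\eta)$ elements.

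The counting bounds then let us dispense with the radius in approximate learning. For any unitary, $O(n^{k-1})$ queries to it and its inverse give all of its fidelities with $\cC_k$ to fixed accuracy (\thmref{Agnostic}). Conversely, $\Omega(n^{k-1})$ queries are needed even to output a unitary with constant overlap with an unknown gate of $\cC_k$ (\lemref{Weak}).

For general $k$, the earlier results on these balls that we know of are Low's uniqueness lemma and a similar separation lemma of Bao et al.\ \cite{Bao}. The best earlier bound we know for learning without a promise is $O(n^k)$, obtained by applying classical shadows \cite{HKP} to the whole of $\cC_k$. More is known in special cases. The optimal number of forward queries for exact Clifford learning is found in \cite{Chang}. Dutt et al.\ \cite{Dutt} find a nearly closest Clifford in polynomial time at fixed accuracy, building on list decoding of stabiliser states \cite{CGYZ}. Learning the diagonal gates of $\cC_k$ is studied in \cite{ABDY}.

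Our model is the classical theory of Reed-Muller codes, which correspond to the diagonal gates of $\cC_k$ with entries $\pm1$. Gopalan, Klivans and Zuckerman \cite{GKZ} proved that their lists are bounded below the minimum distance. Kaufman, Lovett and Porat \cite{KL,KLP} proved that the list size is $2^{\Theta(n^j)}$ for $2^{j-k}\le\delta<2^{j+1-k}$ and $1\le j<k$, in our units. Thus, on passing to the whole hierarchy and to arbitrary unitary centres, exactly one of the thresholds $2^{j-k}$ moves: the first drops from $2^{1-k}$ to order $4^{-k}$.

We take from \cite{KL,KLP} the idea of specifying a codeword by a few of its derivatives. The classical proof relies on a derivative at most doubling the radius. For unitaries it can nearly quadruple the radius, in half of all directions, so the same argument would miss the thresholds. Our main new step (\lemref{Recentre}) restores the factor of two by moving the centre of the ball, using a constant number of queries. No description of the gates in $\cC_k$ is needed. This matters because $\cC_k$ is in general closed under neither products nor inverses \cite{HRT}, and the normal form once conjectured for it fails from the fifth level on \cite{GSC}.

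All our bounds concern queries. We do not claim that the algorithms are efficient in time.

\secref{Defs} sets up notation. \secref{Learning} gives the algorithm for a known ball and the examples showing that it is optimal. \secref{Small} deals with bounded lists, \secref{Agnostic} with learning without a promise, and \secref{Conclusions} with open questions.

\section{The Hierarchy and its Balls}
\label{sec:Defs}

For $2^n\times2^n$ matrices let $\ip AB=2^{-n}\tr A^\dagger B$ and $\|A\|=\sqrt{\ip AA}$, so that unitaries are unit vectors. The angle
\[
\angle(A,B)=\arccos\frac{|\ip AB|}{\|A\|\,\|B\|}
\]
is a metric on nonzero matrices up to scalars. The distance used in \cite{Low} is $D(U,V)=\sin\angle(U,V)$. We mostly use $\Delta(U,V)=1-|\ip UV|$. We put $\theta_k=\pi/2^k$, take logarithms to base two, and use subscripts on $O$, $\Omega$ and $\Theta$ to show what the constants depend on.

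The Hermitian Pauli matrices $\sigma_p$, $p\in\F_2^{2n}$, form an orthonormal basis, with $\sigma_0=I$. The product $\sigma_p\sigma_q$ is a known phase times $\sigma_{p+q}$, and $\sigma_p\sigma_q=(-1)^{[p,q]}\sigma_q\sigma_p$ for a nondegenerate bilinear form $[\cdot,\cdot]$. For a unitary $V$ we call
\[
V_p=V\sigma_pV^\dagger
\]
the \emph{derivative} of $V$ in direction $p$.

\begin{definition}[The Clifford hierarchy \cite{GC}]
$\cC_1$ consists of the Pauli matrices times phases. For $k\ge2$, a unitary $V$ is in $\cC_k$ if $V_p\in\cC_{k-1}$ for every $p$.
\end{definition}
Since $(V\sigma_q)_p=\pm V_p$, each level is closed under right multiplication by Paulis. Gates are counted and identified up to global phase.

\begin{definition}
For a unitary $U$, let $B_k(U,\delta)=\{V\in\cC_k:\Delta(U,V)\le\delta\}$. Let $N_k(n,\delta)$ be the maximum of $|B_k(U,\delta)|$ over $n$-qubit unitaries $U$. Let $Q_k(n,\delta)$ be the least $T$ such that, for every $U$, some algorithm making $T$ queries to $V$ and $V^\dagger$ identifies each $V\in B_k(U,\delta)$ with probability at least $2/3$.
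\end{definition}
Algorithms may use ancillas and any operations that do not depend on $V$. Applying a unitary $W=\sum_qw_q\sigma_q$ to half of a maximally entangled state gives its Choi state, and the Choi states of $J$ and $W$ have inner product $\ip JW$. In particular a Bell measurement returns $q$ with probability $|w_q|^2$ \cite{MO}. We call this a \emph{Bell sample} of $W$.

One formula is used throughout. If $U^\dagger V=W=\sum_qw_q\sigma_q$, then $w_0=\ip UV$ and
\begin{equation}
\label{eq:Deriv}
\ip{U_p}{V_p}=\ip W{\sigma_pW\sigma_p}=\sum_q|w_q|^2(-1)^{[p,q]}.
\end{equation}
Since $\sum_q|w_q|^2=1$, it follows that
\begin{equation}
\label{eq:Double}
\ip{U_p}{V_p}\ge2|w_0|^2-1=\cos\big(2\angle(U,V)\big).
\end{equation}
Running the induction behind Low's uniqueness lemma with (\ref{eq:Double}) gives the following form of it.

\begin{lemma}
\label{lem:Separation}
If $V,V'\in\cC_k$ are not proportional then $\angle(V,V')\ge\theta_k$.
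\end{lemma}
\begin{proof}
Distinct Paulis are orthogonal, which is the case $k=1$. Let $k\ge2$ and suppose $\angle(V,V')<\theta_k$. By (\ref{eq:Double}), $\ip{V_p}{V'_p}>\cos\theta_{k-1}\ge0$ for all $p$. By induction $V_p$ and $V'_p$ are proportional, and as their inner product is positive they are equal. So $V^\dagger V'$ commutes with every Pauli and is a scalar.
\end{proof}

\section{Learning a Gate Close to a Known Unitary}
\label{sec:Learning}

We begin by recalling how derivatives are learnt. The operator $V_p$ is its own inverse, and applying it costs two queries. Once $V_p$ is known up to phase it is known up to sign, being Hermitian. One more query fixes the sign: prepare an eigenvector of $\pm V_p$, apply $V^\dagger$ and measure $\sigma_p$.

The derivatives in $2n$ basis directions determine $V$, and one Bell sample identifies a Pauli. So the cost $T_k$ of learning $\cC_k$ satisfies $T_1=1$ and $T_k\le2n(2T_{k-1}+1)$. This is Low's theorem:
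\begin{theorem}[\cite{Low}]
\label{thm:Low}
Any $V\in\cC_k$ can be identified with certainty using $O_k(n^{k-1})$ queries to $V$ and $V^\dagger$.
\end{theorem}

\subsection{Recovering a Gate from Few Derivatives}

When a unitary correlated with $V$ is known, far fewer than $2n$ derivatives suffice. The next lemma is an operator version of the sampling step in \cite{KL,KLP}. It uses subset sums as in the proof of the Goldreich-Levin theorem \cite{Goldreich}.

\begin{lemma}
\label{lem:Recover}
Let $U$ be a unitary, $0<\tau,\beta<1$, and
\[
2^m-1\ge\frac1{\beta\tau^2\sin^2(\theta_k/2)}.
\]
There is a rule, depending only on $U$ and $k$, with the following property. For every $V\in\cC_k$ with $|\ip UV|\ge\tau$, the rule recovers $V$ from the pairs $(p_1,V_{p_1}),\ldots,(p_m,V_{p_m})$ with probability at least $1-\beta$ over independent uniform $p_1,\ldots,p_m$.
\end{lemma}
\begin{proof}
For nonempty $T\subseteq\{1,\ldots,m\}$ let $p_T=\sum_{i\in T}p_i$. These vectors are uniform and pairwise independent. Each $V_{p_T}$ is a known phase times a product of the $V_{p_i}$, so the data determine
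\[
A=\frac1{2^m-1}\sum_{T\ne\emptyset}V_{p_T}U\sigma_{p_T}.
\]
Every term has norm one and has mean $V\,\E_p[\sigma_pV^\dagger U\sigma_p]=cV$, where $c=\ip VU$. Hence $\E\|A-cV\|^2\le1/(2^m-1)$. By Markov's inequality, $\|V-A/c\|<\sin(\theta_k/2)$ with probability at least $1-\beta$. In that case $A\ne0$ and $\angle(A,V)<\theta_k/2$. The rule returns the gate of $\cC_k$ at angle less than $\theta_k/2$ from $A$, of which there is at most one by \lemref{Separation}.
\end{proof}

\subsection{Moving the Centre}

To apply \lemref{Recover} recursively we need a known unitary close to $V_p$. The obvious choice $U_p$ is not good enough. If $U^\dagger V=e^{i\phi\sigma_q}$ with $\phi$ small and $q\ne0$, then $\Delta(U_p,V_p)$ is almost $4\Delta(U,V)$ for half of all $p$. We show that the excess over $2\Delta(U,V)$ can be removed by a correction involving only a bounded number of Paulis. The lemma holds for all unitaries.

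\begin{lemma}
\label{lem:Recentre}
Let $0<\xi,\beta<1$. Given a known unitary $U$ and $O_{\xi,\beta}(1)$ queries to an unknown unitary $V$, one can output a unitary $U'$ such that
\[
\ip{U'_p}{V_p}\ge1-2\Delta(U,V)-\xi
\]
with probability at least $1-\beta$ over the algorithm and an independent uniform $p$.
\end{lemma}
\begin{proof}
Let $W=U^\dagger V=\sum_qw_q\sigma_q$, $\delta=\Delta(U,V)$ and $t=\lceil8/(\beta\xi^2)\rceil$. The algorithm has three steps.
\begin{enumerate}
\item Choose $s$ uniformly from $\{0,\ldots,t-1\}$ and take $s$ Bell samples of $W$. Let $H\subseteq\F_2^{2n}$ be their span, and let $\cA$ be the complex span of $\{\sigma_q:q\in H\}$.
\item Find a unitary $J\in\cA$ that maximises $|\ip JW|$ to within $\xi^2/32$, with failure probability at most $\beta/2$.
\item Output $U'=UJ$.
\end{enumerate}
For step 2, note that $\dim\cA\le2^t$, so the unitaries of $\cA$ have a $\xi^2/64$-net of size $O_{\xi,\beta}(1)$. For each $J$ in the net, $|\ip JW|^2$ is the probability that the Choi state of $W$ passes the projection onto that of $J$. We estimate every $|\ip JW|$ to within $\xi^2/128$ by repetition and keep the best. The number of queries does not depend on $n$.

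Write $W=W_H+R$, where $W_H=\sum_{q\in H}w_q\sigma_q$, and let $J^\dagger W=U'^\dagger V=\sum_qw'_q\sigma_q$. Left multiplication by $J^\dagger$ is an isometry that preserves the span of the Paulis in each coset of $H$. So (\ref{eq:Deriv}) gives
\begin{equation}
\label{eq:Split}
\ip{U'_p}{V_p}=\ip{J^\dagger W_H}{\sigma_pJ^\dagger W_H\sigma_p}+Y(p),
\qquad
Y(p)=\sum_{q\notin H}|w'_q|^2(-1)^{[p,q]}.
\end{equation}
Both terms are real, and we bound them in turn.

\emph{The part inside $H$.} The matrix $W_H$ is the average of $\sigma_rW\sigma_r$ over those $r$ with $[r,H]=0$, so its operator norm is at most one. The space $\cA$ is a finite-dimensional algebra containing $I$ and closed under adjoints. Therefore there is a polar decomposition $W_H=J_0M$ with $J_0\in\cA$ unitary and $0\le M\le I$. As the trace norm bounds the trace,
\[
\ip{J_0}W=\ip IM\ge|\ip I{W_H}|=1-\delta.
\]
Two positive semidefinite matrices have nonnegative inner product. Applied to $I-M$ and $\sigma_p(I-M)\sigma_p$, this gives, for every $p$,
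\begin{equation}
\label{eq:Positive}
\ip M{\sigma_pM\sigma_p}\ge2\ip IM-1\ge1-2\delta.
\end{equation}

Suppose step 2 succeeds. The phase of $J$ does not affect $U'_p$, so assume $\ip JW\ge0$. With $K=J^\dagger J_0$ we have $J^\dagger W_H=KM$ and $\ip I{KM}=\ip JW\ge\ip IM-\xi^2/32$. Then
\[
\|KM-M\|^2\le\|(K-I)M^{1/2}\|^2=2\ip IM-2\ip I{KM}\le\xi^2/16.
\]
Replacing $M$ by $KM$ in both places on the left of (\ref{eq:Positive}) changes it by at most $\xi/2$. So the first term of (\ref{eq:Split}) is at least $1-2\delta-\xi/2$ for every $p$.

\emph{The part outside $H$.} For a set $c$ let $\mu(c)=\sum_{q\in c}|w_q|^2$. If $c$ is a coset of $H$ then also $\mu(c)=\sum_{q\in c}|w'_q|^2$. Hence, whichever $J$ is chosen,
\[
\E_pY(p)^2=\sum_{q\notin H}|w'_q|^4\le\kappa(H),
\qquad\text{where}\quad
\kappa(H)=\sum_{\text{cosets }c\ne H}\mu(c)^2.
\]
Let $H_s$ be the span of the first $s$ terms of a sequence of Bell samples. The next sample lands in a coset $c\ne H_s$ with probability $\mu(c)$, and then $H_{s+1}=H_s\cup c$. Thus $\E\kappa(H_s)=\E\mu(H_{s+1})-\E\mu(H_s)$. These differences sum to at most one, so $\E\kappa(H)\le1/t$ for our random $s$. By Markov's inequality, $|Y(p)|>\xi/2$ with probability at most $4/(t\xi^2)\le\beta/2$.

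Adding the two bounds and the two failure probabilities proves the lemma.
\end{proof}

\subsection{The Learning Algorithm}

Each level of the recursion now needs only a constant number of derivatives, at the price of doubling the radius. When the radius can no longer be doubled we switch to \thmref{Low}.

\begin{theorem}
\label{thm:Algorithm}
Let $k>j\ge1$, $0<\eps\le1/2$, $0<\beta<1$ and $\delta=(1-\eps)2^{j+1-k}$. For any known unitary $U$, each $V\in B_k(U,\delta)$ can be identified with probability at least $1-\beta$ using
\[
O_{k,\beta}\big(n^{j-1}\log(1/\eps)\big)+O_{k,\beta,\eps}(1)
\]
queries to $V$ and $V^\dagger$.
\end{theorem}
\begin{proof}
We fix $j$ and use induction on $k$. If $k=j+1$ then $|\ip UV|\ge\eps$. By \lemref{Recover} it is enough to learn $O_{k,\beta}(\log(1/\eps))$ random derivatives. They lie in $\cC_j$, so each costs $O_j(n^{j-1})$ queries by \thmref{Low}, including its sign.

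If $k\ge j+2$ then $|\ip UV|\ge1/2$. Take the least $m$ allowed by \lemref{Recover} with $\tau=1/2$ and failure probability $\beta/2$. It depends only on $k$ and $\beta$. Proceed as follows, aborting if a subroutine returns inconsistent data.
\begin{enumerate}
\item Obtain $U'$ from \lemref{Recentre}, with $\xi=\eps2^{j+1-k}$ and failure probability $\beta/(4m)$.
\item Choose $p_1,\ldots,p_m$ independently and uniformly. For each $i$, run the algorithm for level $k-1$ on $V_{p_i}$, with centre $U'_{p_i}$, parameter $\eps/2$ and failure probability $\beta/(4m)$. Then find the sign of $V_{p_i}$.
\item Apply the rule of \lemref{Recover}, with the original centre $U$.
\end{enumerate}
Since
\[
2\delta+\xi=(1-\eps/2)\,2^{j+1-(k-1)},
\]
each call in step 2 has its promise met except with probability $\beta/(4m)$. The total failure probability is at most $2m\cdot\beta/(4m)+\beta/2=\beta$. If one call costs $T$ queries to $V_{p_i}$, the total cost is $m(2T+1)+O_{k,\beta,\eps}(1)$. This has the stated form because $\log(2/\eps)\le2\log(1/\eps)$.
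\end{proof}

\subsection{Examples and Lower Bounds}

To show that every radius in \thmref{Algorithm} is the best possible, we exhibit large balls about the identity. The second family below is of the kind used for Reed-Muller codes in \cite{KL,KLP}.

\begin{lemma}
\label{lem:Examples}
\begin{enumerate}
\item[a)] For $k\ge2$, $|B_k(I,1-\cos\theta_k)|\ge4^n$.
\item[b)] Let $2\le j\le k-1$, $0<\eps\le1/2$, $r=\lfloor\log(1/\eps)\rfloor$ and $n'=n-(k-j-1)-r\ge j$. Then
\[
\log\big|B_k\big(I,(1-\eps)2^{j+1-k}\big)\big|\ge r\binom{n'}j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All the gates below are in $\cC_k$ by \lemref{Members}.

a) Take $I$ and the gates $e^{i\theta_k\sigma_q}=\cos\theta_k\,I+i\sin\theta_k\,\sigma_q$ for $q\ne0$.

b) Split the $n$ bits into $x\in\F_2^{k-j-1}$, $y\in\F_2^r$ and $z\in\F_2^{n'}$. Let $g_1,\ldots,g_r$ be any sums of multilinear monomials of degree exactly $j$ in $z$. There are $2^{r\binom{n'}j}$ choices. For each, let $c\in\F_2^r$ be a most frequent value of $g(z)=(g_1(z),\ldots,g_r(z))$, so that $\Pr_z[g(z)=c]\ge2^{-r}\ge\eps$. Let $V$ be the diagonal gate with entries $(-1)^f$, where
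\[
f=x_1\cdots x_{k-j-1}\sum_{i=1}^ry_i\,\big(g_i(z)+c_i\big)
\]
and an empty product is one. This polynomial has degree at most $k$. Averaging over $x$ and $y$,
\[
\ip IV=1-2^{j+1-k}\big(1-\Pr\nolimits_z[g(z)=c]\big)\ge1-(1-\eps)2^{j+1-k}.
\]
Different $g$ give different $f$, all vanishing at the origin, so no two of the gates are proportional.
\end{proof}

Counting and learning are linked by a standard dimension bound, \lemref{Counting}, which gives
\begin{equation}
\label{eq:Link}
\log N_k(n,\delta)\le(2n+2)\,Q_k(n,\delta)+1.
\end{equation}
We use it in both directions: the examples give lower bounds on queries, and the algorithm gives upper bounds on the size of every ball.

\begin{theorem}
\label{thm:Profile}
Let $k\ge2$.
\begin{enumerate}
\item[a)] If $1-\cos\theta_k\le\delta<2^{2-k}$ then
\[
\log N_k(n,\delta)=\Theta_{k,\delta}(n),\qquad Q_k(n,\delta)=\Theta_{k,\delta}(1).
\]
\item[b)] If $2\le j\le k-1$ and $2^{j-k}\le\delta<2^{j+1-k}$, write $\delta=(1-\eps)2^{j+1-k}$. Then, for $n$ sufficiently large in terms of $k$ and $\eps$,
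\[
\log N_k(n,\delta)=\Theta_k\big(n^j\log(1/\eps)\big),\qquad
Q_k(n,\delta)=\Theta_k\big(n^{j-1}\log(1/\eps)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\thmref{Algorithm} bounds $Q_k$ from above. For a), use it with $j=1$ and any $\eps\in(0,1/2]$ such that $\delta\le(1-\eps)2^{2-k}$. For b), its additive constant is absorbed when $n$ is large. \lemref{Examples} bounds $N_k$ from below. The other two bounds in each case follow from (\ref{eq:Link}).
\end{proof}

For instance, any fixed nonzero overlap with a known unitary lets a Clifford be identified with $O(1)$ queries. For $\cC_3$, a fixed overlap greater than $1/2$ does the same, whereas a promised overlap of exactly $1/2$ leaves a worst-case cost of $\Theta(n)$. For large $k$, the range of constant cost extends to $D\approx2^{(3-k)/2}$, which is of the order of the square root of Low's radius.

\section{Balls Containing Boundedly Many Gates}
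\label{sec:Small}

By \lemref{Examples}, a ball of angular radius $\theta_k$ can hold $4^n$ gates. We now show that at any fixed smaller radius the number is bounded independently of $n$. For $0<\eta\le1$ let
\[
L_k(\eta)=\sup_nN_k\big(n,1-\cos((1-\eta)\theta_k)\big).
\]

\begin{lemma}
\label{lem:Bounded}
For $k\ge2$, $L_k(\eta)=O_k(1/\eta)$.
\end{lemma}
We prove this in Appendix \ref{sec:ProofBounded}. Rotations about anticommuting Paulis show that it is tight.

\begin{theorem}
\label{thm:Small}
Let $k\ge2$ and $\delta=1-\cos((1-\eta)\theta_k)$. If $1/2<\eta\le1$ then $N_k(n,\delta)=1$. If $0<\eta\le1/2$ and $n\ge1/(2\eta)$ then
\[
\max\left\{2,\left\lfloor\frac1{2\eta}\right\rfloor\right\}\le N_k(n,\delta)\le O_k(1/\eta)
\]
and $Q_k(n,\delta)=\Theta_k(1)$.
\end{theorem}
\begin{proof}
The first claim follows from \lemref{Separation} and the triangle inequality. Let $\eta\le1/2$. The upper bound on $N_k$ is \lemref{Bounded}. For $q\ne0$, the gates $I$ and $e^{i\theta_k\sigma_q}$ are both at angle $\theta_k/2$ from $e^{i\theta_k\sigma_q/2}$. So $N_k\ge2$ and at least one query is needed. Since $1-\cos\theta_k\le\pi^22^{-2k-1}<2^{2-k}$, \thmref{Profile} shows that $O_k(1)$ queries suffice.

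Now let $M=\lfloor1/(2\eta)\rfloor$. For $1\le l\le M$, let $\gamma_l$ act as $Z$ on the first $l-1$ qubits and as $X$ on qubit $l$. These Paulis anticommute in pairs, so $\Gamma=M^{-1/2}\sum_l\gamma_l$ squares to $I$, and
\[
\ip{e^{i\phi\Gamma}}{e^{i\theta_k\gamma_l}}=\cos\phi\cos\theta_k+M^{-1/2}\sin\phi\sin\theta_k.
\]
Choose $\phi$ to maximise this. All $M$ gates $e^{i\theta_k\gamma_l}$ are then at the same angle $\alpha$ from $e^{i\phi\Gamma}$, where
\[
\sin^2\alpha=(1-1/M)\sin^2\theta_k\le(1-\eta)^2\sin^2\theta_k\le\sin^2((1-\eta)\theta_k).
\]
The last step uses concavity of the sine.
\end{proof}

\section{Learning Without a Closeness Promise}
\label{sec:Agnostic}

Here the black box is an arbitrary unitary $U$ and no centre is given. Our counting bounds say that only $2^{O(n^{k-1})}$ gates of $\cC_k$ have appreciable overlap with $U$. Once these have been located, their fidelities can be measured by the following result.

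\begin{lemma}[Classical shadows \cite{HKP}]
\label{lem:Shadows}
The fidelities of an unknown multiqubit state with $M$ given pure states can all be estimated to within $\eps$, with probability at least $1-\beta$, from $O(\eps^{-2}\log(2M/\beta))$ copies.
\end{lemma}

To locate them we follow Low's recursion, but replace his $2n$ generators by a small-bias set \cite{NN} of $O(n)$ directions. Such sets play the same role in derandomised linearity testing \cite{BSVW}.

\begin{theorem}
\label{thm:Agnostic}
Let $k\ge1$ and $0<\eps,\beta<1$. With $O_{k,\eps,\beta}(n^{k-1})$ queries to an arbitrary unitary $U$ and to $U^\dagger$, one can output numbers $a(V)\in[0,1]$ such that, with probability at least $1-\beta$,
\[
\big|a(V)-|\ip UV|^2\big|\le\eps\qquad\text{for all }V\in\cC_k.
\]
In particular, one can find a gate of $\cC_k$ whose fidelity $|\ip UV|^2$ is within $2\eps$ of the maximum.
\end{theorem}
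\begin{proof}
For $k=1$, output the empirical distribution of $t=\lceil1/(\beta\eps^2)\rceil$ Bell samples. Its expected squared Euclidean error is at most $1/t$, so Markov's inequality applies.

Let $k\ge2$ and $\xi=\eps^2/12$. By Hoeffding's inequality and a union bound, there is a multiset $S$ of $O(n/\xi^2)$ directions with $|\E_{p\in S}(-1)^{[p,q]}|\le\xi$ for all $q\ne0$. The algorithm is:
\begin{enumerate}
\item For each $p\in S$, run the algorithm for level $k-1$ on $U_p$, with accuracy $\xi$ and failure probability $\xi\beta/2$. Call its output $a_p$.
\item Let $\cL=\{V\in\cC_k:\E_{p\in S}\,a_p(V_p)\ge9\xi\}$. Abort if $|\cL|>4^nN_k(n,1-\eps/2)$.
\item For $V\in\cL$, obtain $a(V)$ from \lemref{Shadows} applied to Choi states, with failure probability $\beta/2$, truncating to $[0,1]$. For $V\notin\cL$ put $a(V)=0$.
\end{enumerate}
Step 1 costs $O(n)\cdot O(n^{k-2})$ queries. By \thmref{Algorithm} with $j=k-1$ and (\ref{eq:Link}), $\log N_k(n,1-\eps/2)=O(n^{k-1})$. So step 3 also costs $O(n^{k-1})$.

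For correctness, write $U^\dagger V=\sum_qw_q\sigma_q$ and $F(V)=\sum_q|w_q|^4$. Squaring (\ref{eq:Deriv}) gives
\[
\E_{p\in S}\ip{U_p}{V_p}^2=F(V)+\sum_{q\ne q'}|w_q|^2|w_{q'}|^2\,\E_{p\in S}(-1)^{[p,q+q']},
\]
which is within $\xi$ of $F(V)$. (For uniform $p$ this identity appears in \cite{Bao}.) By Markov's inequality, with probability at least $1-\beta/2$ at most a fraction $\xi$ of the runs in step 1 fail. Then $\E_{p\in S}\,a_p(V_p)$ is within $3\xi$ of $F(V)$ for all $V\in\cC_k$ at once. Assume this holds.

If $V\notin\cL$ then $|\ip UV|^4\le F(V)<12\xi=\eps^2$, so the estimate zero is accurate. If $V\in\cL$ then $\max_q|w_q|^2\ge F(V)\ge\eps^2/2$. Since $w_q=\ip U{V\sigma_q}$, some $V\sigma_q$ lies in $B_k(U,1-\eps/2)$. Hence step 2 does not abort, and step 3 supplies the remaining estimates.
\end{proof}

For $\eps<1/2$ the exponent cannot be lowered, because a much weaker task is already as hard as exact learning.

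\begin{lemma}
\label{lem:Weak}
Fix $k\ge2$ and $\tau,\rho>0$. Suppose that for every $V\in\cC_k$ an algorithm outputs, with probability at least $\rho$, a description of a unitary $U$ with $|\ip UV|\ge\tau$. Then it makes $\Omega(n^{k-1})$ queries to $V$ and $V^\dagger$.
\end{lemma}
\begin{proof}
Follow it by \thmref{Algorithm} with centre $U$ and $j=k-1$. This identifies $V$ with probability at least $\rho/2$, using $O(n^{k-2})$ more queries. By \lemref{Members}, $|\cC_k|\ge2^{\binom nk}$, so by \lemref{Counting} the total number of queries is $\Omega(n^{k-1})$.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:Conclusions}

Uniqueness of a nearby gate of $\cC_k$ holds exactly below angle $\pi/2^{k+1}$, and a bounded list survives exactly below twice that angle. At every larger fixed radius $\delta<1$ we have found the order of the logarithm of the list size, and of the number of queries needed to pick out a gate. For finding a nearly closest gate to fixed accuracy, no restriction on the radius is needed.

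Several questions remain. Our constants grow quickly with $k$, and we do not know what happens when $k$ grows with $n$. In \thmref{Profile} a) we have not determined how the coefficient of $n$ depends on $\delta$. The algorithms search over $\cC_k$, and it would be useful to know at which radii this can be avoided. Lastly, although the bounds on list size involve no oracle, \thmref{Algorithm} uses $V^\dagger$ to form derivatives. We do not know whether a constant number of queries to $V$ alone suffices for all $\delta<2^{2-k}$.

\appendix
\section{Proof of \lemref{Bounded}}
\label{sec:ProofBounded}

\begin{proof}[Proof of \lemref{Bounded}]
Fix $k\ge2$, $n$ and $U$, and let $\cL$ be the set of gates of $\cC_k$ at angle at most $(1-\eta)\theta_k$ from $U$. Each has overlap at least $1/\sqrt2$ with $U$. Let $m=m(k)$ be given by \lemref{Recover} with $\tau=1/\sqrt2$ and $\beta=1/2$. We use the following observation.
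\begin{quote}
$(*)$ For fixed $p$ and $0<\eta'\le1$, at most $L_{k-1}(\eta')$ different matrices $V_p$ with $V\in\cC_k$ satisfy $\ip{U_p}{V_p}\ge\cos((1-\eta')\theta_{k-1})$.
\end{quote}
Indeed, these matrices lie in a ball about $U_p$, and positivity of the inner product fixes their phases. By (\ref{eq:Double}), every $V\in\cL$ meets the condition in $(*)$ with $\eta'=\eta$, for every $p$.

\emph{Finiteness.} Orthonormality of the Paulis gives $L_1(\eta)\le1/\cos^2((1-\eta)\pi/2)$. By \lemref{Recover} and averaging, there is one choice of $p_1,\ldots,p_m$ for which at least half of the gates in $\cL$ are recovered from their derivatives. By $(*)$, $L_k(\eta)\le2L_{k-1}(\eta)^m$. So $L_k(\eta)$ is finite for all $k$ and $\eta>0$.

To get the right dependence on $\eta$ we split $\cL$ in two. Put $s=\sin^2\theta_k\le1/2$. For $V\in\cL$ write $W=U^\dagger V=\sum_qw_q\sigma_q$, so that $\sum_{q\ne0}|w_q|^2\le s$. Call $q\ne0$ a \emph{spike} of $V$ if $|w_q|^2\ge0.99s$. A gate has at most one spike.

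\emph{Gates without a spike.} For such a gate, the function $g(p)=\sum_{q\ne0}|w_q|^2(-1)^{[p,q]}$ has mean zero and variance $\sum_{q\ne0}|w_q|^4\le0.99s^2$. Call $p$ \emph{good} for $V$ if $g(p)>-0.999s$. By the one-sided Chebyshev inequality, a uniform $p$ fails to be good with probability at most
\[
\frac{0.99}{0.99+0.999^2}<0.498.
\]
So for any $p$ and uniform $r$, both $r$ and $p+r$ are good with probability at least $1/250$. For good $p$, (\ref{eq:Deriv}) gives
\[
\ip{U_p}{V_p}\ge1-1.999s=\cos((1-\eta_0)\theta_{k-1}).
\]
The equality defines $\eta_0$, which depends only on $k$ and is positive because $\cos\theta_{k-1}=1-2s$.

Choose $p_1,\ldots,p_m,r_1,\ldots,r_m$ independently and uniformly. With probability at least $250^{-m}/2$, the gate $V$ is recovered from the $V_{p_i}$ and all the $r_i$ and $p_i+r_i$ are good for it. Fix a choice that works for at least this fraction of the gates without a spike. Each $V_{p_i}$ is a known phase times $V_{r_i}V_{p_i+r_i}$. So, by $(*)$, the number of gates without a spike is at most
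\[
A_k=2\cdot250^m\,L_{k-1}(\eta_0)^{2m},
\]
which is finite and independent of $\eta$.

\emph{Gates with a spike.} If $V$ has spike $q$ then
\begin{equation}
\label{eq:Spike}
W=aI+b\sigma_q+E,\qquad 1-s\le|a|^2\le1-0.99s,\quad 0.99s\le|b|^2\le s,\quad\|E\|\le0.1\sqrt s,
\end{equation}
with $E$ orthogonal to $I$ and $\sigma_q$. By \lemref{Separation}, distinct gates have $\|W-W'\|\ge\sqrt s$. If they share a spike, their vectors $(a,b)$ are therefore at least $0.8\sqrt s$ apart in the unit ball of $\mathbb C^2$. So each spike belongs to at most $K_k$ gates, for some constant $K_k$. Keep one gate for each spike that occurs, and let $M$ be the number kept.

Suppose $k\ge3$. By averaging, some $p$ has $[p,q]=1$ for at least $M/2$ of the spikes $q$. For a gate with such a spike put $\tilde E=\sigma_pE\sigma_p$ and $\tilde W=\sigma_pW\sigma_p=aI-b\sigma_q+\tilde E$. Then
\[
U^\dagger V_pU\sigma_p=W\tilde W^\dagger=I+(W-\tilde W)\tilde W^\dagger=(1-2|b|^2)I+2\bar ab\,\sigma_q+G,
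\]
where $G=2b\sigma_q\tilde E^\dagger+(E-\tilde E)\tilde W^\dagger$ has norm at most $0.4\sqrt s$. The coefficient of $\sigma_q$ in this matrix has modulus at least $(\sqrt{1.98}-0.4)\sqrt s>\sqrt s$. Every other non-identity coefficient has modulus at most $0.4\sqrt s$. So $V_p$ determines $q$, and $(*)$ gives $M\le2L_{k-1}(\eta)$. Hence
\begin{equation}
\label{eq:Recursion}
L_k(\eta)\le A_k+2K_kL_{k-1}(\eta).
\end{equation}

Suppose instead $k=2$, so that $s=1/2$. For two of the gates kept, the spikes differ and (\ref{eq:Spike}) gives
\[
|\ip V{V'}|\le|a||a'|+|b|\,\|E'\|+\|E\|\,\|b'\sigma_{q'}+E'\|\le0.505+0.05+0.05<1/\sqrt2.
\]
Averaging (\ref{eq:Deriv}) shows that $|\ip V{V'}|^2=\E_p\ip{V_p}{V'_p}$. For Cliffords the term is zero unless $V'_p=\pm V_p$. Such $p$ form a subspace, on which the sign is a character. So $|\ip V{V'}|^2$ is zero or a power of $1/2$, and the bound improves to $|\ip V{V'}|\le1/2$.

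We finish with the usual proof of the Johnson bound. Choose the phases so that $\ip UV\ge\tau=\cos((1-\eta)\pi/4)$ for each gate kept. Then
\[
M^2\tau^2\le\Big\|\sum_VV\Big\|^2\le M+\frac{M(M-1)}2,
\]
so $M\le1/(2\tau^2-1)=1/\sin(\eta\pi/2)\le1/\eta$. Thus $L_2(\eta)\le A_2+K_2/\eta$, and (\ref{eq:Recursion}) gives $L_k(\eta)=O_k(1/\eta)$ for all $k\ge2$.
\end{proof}

\section{Miscellaneous Lemmas}

For completeness we prove two standard facts. The first supplies our examples.

\begin{lemma}
\label{lem:Members}
$\cC_k$ contains $e^{i\theta_k\sigma_q}$ for every $q$. It also contains the diagonal gate with entries $(-1)^{f(x)}$ for every polynomial $f:\F_2^n\to\F_2$ of degree at most $k$.
\end{lemma}
\begin{proof}
For $k=1$ both are Paulis up to phase. A derivative of the first gate is $\sigma_p$ or $e^{i\theta_{k-1}\sigma_q}\sigma_p$. If $\sigma_p$ shifts the computational basis by $h$, the derivative of the second gate is the diagonal gate of $f(x)+f(x+h)$ times $\sigma_p$, and this polynomial has degree at most $k-1$. Both claims follow by induction, since each level contains the Paulis and is closed under right multiplication by them.
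\end{proof}

The second is a dimension count in the style of Farhi et al.\ \cite{FGGS}. It takes the place of the information bound in \cite{Low}, and also covers controlled queries.

\begin{lemma}
\label{lem:Counting}
Suppose an algorithm making $T$ queries to $V$ and $V^\dagger$ identifies every $V$ in a set $\cS$ of $n$-qubit unitaries with probability at least $\rho$. Then $\rho|\cS|\le2^{(2n+2)T}$.
\end{lemma}
\begin{proof}
Purify the algorithm and defer its measurements. The final state $\ket{\psi_V}$ is a vector-valued polynomial of degree at most $T$ in the $2\cdot4^n$ entries of $V$ and $V^\dagger$. All these states therefore lie in one subspace of dimension at most $(2\cdot4^n+1)^T\le2^{(2n+2)T}$. Let $\Pi$ project onto it, and let $E_V$ be the measurement operator for the answer $V$. Then
\[
\rho|\cS|\le\sum_{V\in\cS}\bra{\psi_V}E_V\ket{\psi_V}\le\sum_{V\in\cS}\tr E_V\Pi\le\tr\Pi.\qedhere
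\]
\end{proof}

\end{document}
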